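# Constrained optimal consensus with randomly placed costs: convergence time and the range of a random walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence time of the continuous-time averaging–projection–subgradient protocol when $n$ given convex costs are assigned to the agents in a uniformly random order. The costs may be non-smooth and are Lipschitz near a compact convex constraint set. The network may be directed and time-varying, with weighted in-degrees at most one. For accuracies $\varepsilon$ above a constant multiple of $n^{-1/2}$, we determine the shortest time, over agent-dependent gains, in which every agent reaches expected error $\varepsilon$. It is the time that a random walk on the network needs to visit $\varepsilon^{-2}$ distinct agents, up to universal constants in $\varepsilon$ and a factor at most logarithmic in $1/\varepsilon$. For strongly convex costs, the same law governs the distance to the minimizer. On uniformly jointly connected undirected networks the time is $O(\varepsilon^{-4})$ in this range, independently of $n$ and of the dimension, and this is sharp on rings. On these networks the common gain $(1+t)^{-3/4}$ gives error $O(t^{-1/4}\ln t)$ for $t\le n^2$.

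*Keywords:* Multi-agent systems; Optimal consensus; Set constraint; Convergence time; Random walks

## 1. Introduction

In optimal consensus, agents that each know one convex cost seek a minimizer of the total cost through local exchanges. The standard discrete-time method combines averaging with projected subgradient steps (Nedić, Ozdaglar, & Parrilo, 2010). Qiu, Liu, and Xie (2016) studied a continuous-time protocol made of an averaging term, a projection term and a subgradient term. They proved that it solves the constrained problem for non-smooth coercive costs on uniformly jointly connected undirected networks, even if the diminishing gain is not square-integrable. That result is asymptotic and concerns a fixed group. For a large group, one needs to know how long the protocol takes, which property of the network decides this, and how to choose the gain.

The usual rates for non-smooth costs involve the inverse spectral gap or a power of the number $n$ of agents (Duchi, Agarwal, & Wainwright, 2012; Nedić, Olshevsky, & Rabbat, 2018). Olshevsky (2022) obtained network-independent rates after a transient that depends on the gap. Some such dependence is unavoidable when an adversary places the costs (Scaman, Bach, Bubeck, Lee, & Massoulié, 2018).

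The closest works consider data that are not placed adversarially. For independent samples and non-smooth losses, Richards and Rebeschini (2020) bounded the risk of a discrete-time method. Their bound retains the gap, and on a ring it requires about $n^2\varepsilon^{-2}$ steps. The gap also remains in Neglia, Xu, Towsley, and Calbi (2020). Vogels, Hendrikx, and Jaggi (2023) replaced it by an effective number of neighbors and a heterogeneity term, for smooth costs and symmetric weights.

In this paper the costs are arbitrary, the objective is their exact average, and only their placement is random. Our main result characterizes the convergence time, for $\varepsilon$ above the scale $n^{-1/2}$, on every network with normalized weights. The deciding quantity is the number of *distinct* agents that a random walk visits. No smoothness, symmetry, balance or connectivity is assumed, and the constants are universal. The upper bound uses a new agent-dependent gain, namely the rate at which the walk leaves an agent without returning. The lower bound holds for all nonnegative gains, including feedback gains. We also prove that, on uniformly jointly connected undirected networks, one common diminishing gain gives convergence uniformly in $n$.

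Several tools are borrowed. The exchange argument is that of algorithmic stability (Bousquet & Elisseeff, 2002; Hardt, Recht, & Singer, 2016). Continuous time matters here, since explicit non-smooth subgradient steps are less stable (Bassily, Feldman, Guzmán, & Talwar, 2020). The Moreau envelope served as a potential in Davis and Drusvyatskiy (2019). Geometric stages appear in Jain, Nagaraj, and Netrapalli (2019) and, with disjoint samples, in Feldman, Koren, and Talwar (2020). Hard instances with private coordinates go back to Shalev-Shwartz, Shamir, Srebro, and Sridharan (2010). The link between escape probabilities and the range of a walk is classical (Dvoretzky & Erdős, 1951), and the time to visit $k$ nodes was studied by Barnes and Feige (1996).

Section 2 collects preliminaries, and Section 3 states the problem and the results. Section 4 contains the proofs. Section 5 works out examples, and Section 6 concludes.

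Throughout, $|\cdot|$ is the Euclidean norm, a prime denotes transposition, and $a_+=\max\{a,0\}$. We write a.c. for "absolutely continuous" and a.e. for "almost everywhere". In proofs, $C$ denotes a universal constant that may change from line to line.

## 2. Preliminaries

### 2.1. Graphs and random walks

A *network* on $\mathcal V=\{1,\dots,n\}$ is a family of measurable weights $a_{ij}(t)\ge0$, $t\ge0$, with
$$a_{ii}=0,\qquad \sum_j a_{ij}(t)\le1 .$$
Its Laplacian is given by $[L(t)u]_i=\sum_j a_{ij}(t)(u_i-u_j)$. Let $\Phi(t,s)$ be the transition matrix of $\dot u=-L(t)u$.

The *walk from $(i,t)$* is the Markov chain $(Y_s)_{s\le t}$ that starts at $Y_t=i$, runs backward in time, and jumps from $j$ to $k$ at rate $a_{jk}(s)$. Thus $\mathbb P_{i,t}(Y_s=j)=\Phi_{ij}(t,s)$. Stopping times and first visits always refer to this backward order.

Given bounded measurable $\alpha_j\ge0$, put
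$$\lambda_s=\lambda+\int_s^t\alpha_{Y_r}(r)\,dr,\qquad 
\mathcal Du_j=\partial_su_j+[L(s)u]_j-\alpha_j(s)\,\partial_\lambda u_j .$$

**Lemma 1** (Dynkin's formula). *Let each $u_j(s,\lambda)$ be a jointly $C^1$ function of $\lambda$ and of finitely many a.c. functions of $s$. For every stopping time $\sigma\in[t_0,t]$,*
$$u_i(t,\lambda)=\mathbb E_{i,t}\Big[u_{Y_\sigma}(\sigma,\lambda_\sigma)+\int_\sigma^t\mathcal Du_{Y_s}(s,\lambda_s)\,ds\Big].$$

**Proof.** Apply the chain rule between jumps. The sum of the jumps has compensator $-\int[Lu]_{Y_s}ds$. The rates and jumps are bounded, so optional stopping applies. □

In particular, if $\dot u+Lu\le b$ a.e., then componentwise
$$u(t)\le\Phi(t,t_0)u(t_0)+\int_{t_0}^t\Phi(t,s)b(s)\,ds. \tag{1}$$

### 2.2. Convex sets and convex functions

Let $X\subset\mathbb R^m$ be compact and convex, with projection $P_X$ and distance function $|x|_X$. Put $X^+=\{x:|x|_X<2\}$. For $z\in X$ and all $x,y$,
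$$\langle x-z,P_Xx-x\rangle\le-|x|_X^2,\qquad 
\langle x-P_Xx,y-x\rangle\le|x|_X(|y|_X-|x|_X). \tag{2}$$
The second inequality is Lemma 1 of Qiu et al. (2016).

Let $\Psi$ be convex and 1-Lipschitz on $X^+$. Its constrained Moreau envelope is
$$M^\Psi(x,\lambda)=\min_{z\in X}\Big\{\Psi(z)+\frac{|x-z|^2}{2\lambda}\Big\},\qquad\lambda>0 .$$
Denote the minimizer by $\hat x$. The following facts are standard (Bauschke & Combettes, 2017). The map $x\mapsto\hat x$ is nonexpansive, and $\Psi(z)-\Psi(\hat x)\ge\langle x-\hat x,z-\hat x\rangle/\lambda$ for $z\in X$. The envelope is convex in $x$ and jointly $C^1$, with
$$\nabla_xM^\Psi=\frac{x-\hat x}{\lambda},\qquad \partial_\lambda M^\Psi=-\frac{|x-\hat x|^2}{2\lambda^2}.$$
Since $|P_Xx-\hat x|\le|x-\hat x|$, we also have
$$\Psi(P_Xx)\le M^\Psi(x,\lambda)+\lambda/2. \tag{3}$$

## 3. Problem formulation and main results

An *instance* consists of:

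- a nonempty compact convex set $X\subset\mathbb R^m$ of diameter at most one, with $m$ arbitrary;
- convex costs $\phi_1,\dots,\phi_n:\mathbb R^m\to\mathbb R$ that are 1-Lipschitz on $X^+$;
- initial states $x_i(t_0)\in X$.

Any compact convex set and any finite convex costs satisfy these bounds after scaling. Let $F=\frac1n\sum_k\phi_k$, let $x^*$ minimize $F$ over $X$, and let $F^*=F(x^*)$.

Agent $i$ receives $f_i=\phi_{\pi(i)}$, where $\pi$ is a uniformly random permutation. The network and the initial states do not depend on $\pi$. The agents follow the three-term protocol, with individual gains allowed:
$$\dot x_i\in\sum_ja_{ij}(t)(x_j-x_i)+(P_Xx_i-x_i)-\alpha_i(t)\,\partial f_i(x_i). \tag{4}$$
For bounded measurable $\alpha_i\ge0$, local a.c. solutions exist (Filippov, 1988). They are unique and global because $\partial f_i$ and $I-P_X$ are monotone. We measure suboptimality and infeasibility together by
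$$\operatorname{err}(x)=F(P_Xx)-F^*+|x|_X .$$

A *schedule* is a choice of such gains, possibly random. It may depend on the network and on the accuracy, but not on the instance or on $\pi$.

The *convergence time* $\mathcal T(\varepsilon)$ is the infimum of all $T$ with the following property. For every $t_0\ge0$, some schedule gives
$$\mathbb E\operatorname{err}(x_i(t_0+T))\le\varepsilon$$
for every instance and every agent $i$. The *rendezvous time* $\mathcal T_\mu(\varepsilon)$ is defined in the same way, for instances whose costs are all $\mu$-strongly convex and with the requirement $\mathbb E|x_i(t_0+T)-x^*|^2\le\varepsilon^2$.

Let $N$ be the number of distinct nodes that the walk from $(i,t_0+T)$ visits during $[t_0,t_0+T]$. For real $k>0$, define the *exploration time* and its dyadic sum by
$$H(k)=\inf\big\{T:\ \mathbb P_{i,t_0+T}(N\ge k)\ge\tfrac12\ \text{ for all } i\text{ and }t_0\ge0\big\},\qquad
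\bar H(k)=\sum_{l\ge0}H(2^{-l}k).$$
A finite infimum is attained, because the walk jumps during a time $h$ with probability at most $h$. The function $H$ is nondecreasing, vanishes for $k\le1$, and is infinite for $k>n$. For $k>1$,
$$H(k)\le\bar H(k)\le\lceil\log_2k\rceil H(k),$$
and $\bar H$ is comparable to $H$ when $H$ grows like a positive power.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every network and $n^{-1/2}\le\varepsilon\le1$,*
$$H(c\,\varepsilon^{-2})\le\mathcal T(\varepsilon)\le7\bar H(C\varepsilon^{-2}).$$

**Theorem 2.** *There are universal constants $c,C>0$ such that, for every network, $0<\mu\le1/5$ and $1/(\mu\sqrt n)\le\varepsilon\le1/100$,*
$$H\big(c(\mu\varepsilon)^{-2}\big)\le\mathcal T_\mu(\varepsilon)\le7\bar H\big(C(\mu\varepsilon)^{-2}\big).$$

The upper bounds can be finite only when the argument of $\bar H$ is at most $n$. Theorem 1 makes each agent nearly optimal, but does not say that distant agents choose the same point. Theorem 2 also gives consensus: $\mathbb E|x_i-x_j|^2\le4\varepsilon^2$ for all pairs.

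We next specialize to an integral form of uniform joint connectivity.

**Assumption 1.** The weights are symmetric. There are $T_0,a_0>0$ such that, for every $t$, the edges with $\int_t^{t+T_0}a_{ij}(s)\,ds\ge a_0$ form a connected graph.

Below, $C_0$ denotes constants that depend only on $T_0$ and $a_0$.

**Corollary 1.** *Under Assumption 1, $\bar H(k)\le C_0k^2$ for $k\le n/8$. Hence, in the settings of Theorems 1 and 2,*
$$\mathcal T(\varepsilon)\le C_0\varepsilon^{-4}\ \text{ if } n\ge8C\varepsilon^{-2},\qquad
\mathcal T_\mu(\varepsilon)\le C_0(\mu\varepsilon)^{-4}\ \text{ if } n\ge8C(\mu\varepsilon)^{-2}.$$

**Theorem 3.** *Under Assumption 1, let $t_0=0$ and $\alpha_i(t)=(1+t)^{-3/4}$ for all $i$. For every instance, every agent and $t\ge2$,*
$$\mathbb E\operatorname{err}(x_i(t))\le C_0\Big(t^{-1/4}+\min\{t^{1/4}/n,\ n^2t^{-3/4}\}\Big)\ln t .$$
*In particular, the error is at most $C_0t^{-1/4}\ln t$ for $t\le n^2$, and at most $C_0t^{-1/12}\ln t$ for all $t\ge2$, $n$ and $m$.*

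## 4. Convergence analysis

### 4.1. Basic estimates

In this subsection the gains are deterministic and take values in $[0,1]$. We use the fact that an a.c. function has zero derivative a.e. on its zero set.

**Lemma 2.** *For all $i$ and $t\ge t_0$, $\ |x_i(t)|_X\le\int_{t_0}^te^{-(t-s)}\max_j\alpha_j(s)\,ds<1$.*

**Proof.** Put $\rho_i=|x_i|_X$. While all states lie in $X^+$, (2) gives $\dot\rho_i+[L\rho]_i\le-\rho_i+\alpha_i$ a.e. Apply (1) to $e^s\rho(s)$. The resulting bound prevents an exit from $X^+$. □

Define the *influence* of agent $j$ by
$$\gamma_j(t)=\max_i\int_{t_0}^t\Phi_{ij}(t,s)\alpha_j(s)\,ds .$$
For nonempty $S\subset\mathcal V$, let $F^S=|S|^{-1}\sum_{j\in S}f_j$.

**Lemma 3.** *Let $S$ be deterministic, with $\gamma_j(t)\le\gamma$ for all $j\in S$. Let $y=\Gamma(x_i(t))$, where $\Gamma:X^+\to X^+$ is nonexpansive. The map $\Gamma$ may depend on $\pi$, provided it is unchanged when two agents of $S$ exchange costs. Then*
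$$\big|\mathbb E[f_j(y)-F^S(y)]\big|\le4\gamma,\qquad j\in S .$$

**Proof.** Let $\tilde x$ and $\tilde y$ result from exchanging the costs of $j,k\in S$, and put $d_p=|x_p-\tilde x_p|$. The map $I-P_X$ is monotone, and so is $\partial f_p$ at each unchanged agent. At $j$ and $k$ the two subgradients differ by at most 2. Therefore
$$\dot d_p+[Ld]_p\le2\alpha_p\mathbf 1\{p\in\{j,k\}\}\quad\text{a.e.}$$
By (1), $|y-\tilde y|\le d_i(t)\le4\gamma$. The exchange preserves the law of $\pi$, so $\mathbb Ef_j(y)=\mathbb Ef_k(\tilde y)$. This is within $4\gamma$ of $\mathbb Ef_k(y)$. Average over $k\in S$. □

**Lemma 4.** *Fix $\pi$, let $\Psi$ be convex and 1-Lipschitz on $X^+$, and put $u_j(s,\lambda)=M^\Psi(x_j(s),\lambda)$. For a.e. $s$ and all positive $\lambda\ge\alpha_j(s)$,*
$$\mathcal Du_j\le\frac{\alpha_j}{\lambda}\Big(\frac{\alpha_j}2+\Delta_j\Big),\qquad
\Delta_j=(\Psi-f_j)(x_j)-(\Psi-f_j)(\hat x_j).$$

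**Proof.** Write $x=x_j$, $\rho=|x|_X$ and $r=|x-\hat x|$. Use convexity of $M^\Psi$ for the first term of (4), inequality (2) for the second, and convexity of $f_j$ for the third. This gives
$$\lambda\big(\partial_su_j+[Lu]_j\big)\le-\rho^2-\alpha_j\big(\Psi(x)-\Psi(\hat x)\big)+\alpha_j\Delta_j .$$
Moreover,
$$\Psi(x)-\Psi(\hat x)\ge\Psi(P_Xx)-\Psi(\hat x)-\rho\ge\frac{\langle x-\hat x,P_Xx-\hat x\rangle}{\lambda}-\rho\ge\frac{r^2-\rho^2}{2\lambda}-\rho .$$
Since $\partial_\lambda u_j=-r^2/(2\lambda^2)$ and $\alpha_j\le\lambda$, it follows that
$$\lambda\,\mathcal Du_j\le-\rho^2/2+\alpha_j\rho+\alpha_j\Delta_j\le\alpha_j^2/2+\alpha_j\Delta_j .\qquad\square$$

These lemmas suggest the design. Each agent's influence should be small, while the total gain collected along the walk should be large.

### 4.2. Escape-rate gains

Fix an interval $I=[s_0,s_1]$. For each $j$, let $h^j$ solve
$$h^j_j\equiv1,\qquad \dot h^j_i=-[Lh^j]_i,\quad h^j_i(s_0)=0\quad(i\ne j). \tag{5}$$
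By Lemma 1, $h_i^j(s)$ is the probability that the walk from $(i,s)$ visits $j$ during $[s_0,s]$. Define the *escape rate* and the weighted occupation time by
$$\beta_j^I(s)=\sum_ka_{jk}(s)\big(1-h_k^j(s)\big)\in[0,1],\qquad
\ell_j[s,t]=\int_s^t\mathbf 1\{Y_r=j\}\,\beta^I_j(r)\,dr .$$
Write $\ell_j(I)=\ell_j[s_0,s_1]$, and set $\delta=2^{-9}$.

**Lemma 5.** *(a) For all $i,j$ and $t\ge s_0$, $\ \int_{I\cap[s_0,t]}\Phi_{ij}(t,s)\beta_j^I(s)\,ds\le1$.*

*(b) Let $k\ge4$, and let $I$ have length $7H(k)$. For the walk from any $(i,s_1)$, with probability at least $1-2^{-6}$, at least $k/2$ nodes satisfy $\ell_j(I)\ge\delta$.*

**Proof.** The vector $\dot h^j+Lh^j$ equals $\beta_j^I$ at $j$ and vanishes elsewhere. For $t\in I$ and any stopping time $\sigma\in[s_0,t]$, Lemma 1 gives
$$h_i^j(t)=\mathbb E_{i,t}\big[h^j_{Y_\sigma}(\sigma)+\ell_j[\sigma,t]\big]. \tag{6}$$
Taking $\sigma=s_0$ proves (a) for $t\in I$. Multiplication by the stochastic matrix $\Phi(t,s_1)$ proves it for later $t$.

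For (b), we may round $k$ up to an integer. Call a visited node $j$ *bad* if $\ell_j(I)<\delta$ and $Y_{s_0}\ne j$. Suppose that $j$ is first visited at time $t$. Use (6) with $i=j$, stopping when $\ell_j$ reaches $\delta$ or at $s_0$. If $j$ is bad, then $\sigma=s_0$ and $h^j_{Y_\sigma}(\sigma)=0$. Hence $1\le1-\mathbb P_{j,t}(j\text{ is bad})+\delta$.

By the strong Markov property, the expected number of bad nodes among the first $k$ visited is at most $\delta k$. This number exceeds $k/4$ with probability at most $4\delta=2^{-7}$. Splitting $I$ into seven equal parts shows that fewer than $k$ nodes are visited with probability at most $2^{-7}$. Outside these two events, at least $k-k/4-1\ge k/2$ nodes have $\ell_j(I)\ge\delta$. □

Both upper bounds use the following schedule. Its parameters are a number $K$, an integer $B$, and amplitudes $\eta_0,\dots,\eta_{B-1}\in(0,1]$. We may assume $H(K)<\infty$, and hence $K\le n$, since otherwise the claimed bounds will be infinite.

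1. Starting at $t_0$, lay out intervals $I_l$ of length $7H(2^{-l}K)$, $0\le l<B$, in an order specified below. They end at a time $t_1\le t_0+7\bar H(K)$.
2. Each agent independently draws a label $\omega_j$, equal to $l$ with probability $2^{-l-2}$ for $0\le l<B$. Otherwise $\omega_j=\infty$, and the agent is called *idle*.
3. An agent with label $l$ uses $\alpha_j=\eta_l\beta_j^{I_l}$ on $I_l$. All other gains are zero.

By Lemma 5(a), an agent with label $l$ has influence at most $\eta_l$ at all times. For a walk from $(i,t_1)$, independent of the labels, put $A_l=\int_{I_l}\alpha_{Y_s}(s)\,ds$.

**Lemma 6.** *Let $\xi>0$, and let $\mathcal P$ be a set of stages with $4^{-l}K\min\{1,\delta\xi\eta_l\}\ge2^7$ for all $l\in\mathcal P$. Averaging over the walk and the labels,*
$$\mathbb E\exp\Big(-\xi\sum_{l\in\mathcal P}A_l\Big)\le32^{-|\mathcal P|}.$$

**Proof.** Given the walk, independence of the labels shows that the expectation equals
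$$\prod_j\Big(1-\sum_{l\in\mathcal P}2^{-l-2}\big(1-e^{-\xi\eta_l\ell_j(I_l)}\big)\Big)
\le\prod_{l\in\mathcal P}\exp\Big(-2^{-l-2}\sum_j\big(1-e^{-\xi\eta_l\ell_j(I_l)}\big)\Big).$$
Use $1-e^{-a}\ge\frac12\min\{1,a\}$. On the event of Lemma 5(b) for $I_l$, the $l$th factor is at most $e^{-8}$. This factor depends only on the walk during $I_l$. Whatever the position at the right end of $I_l$, its conditional mean is at most $2^{-6}+e^{-8}\le1/32$. The Markov property completes the proof. □

**Remark 1.** Equation (5) is causal and uses only exchanges between neighbors, but it requires node identifiers and up to $n$ scalars per agent. The stage lengths require knowledge of $H$. The gain of Theorem 3 needs none of this.

### 4.3. Upper bounds

**Proof of the upper bound in Theorem 1.** Take $B\ge5$ and
$$K=8^B,\qquad\eta=K^{-1/2},\qquad\eta_l=2^{-l}\eta,\qquad\tau_l=4^{-l}K\eta_l=8^{-l}/\eta .$$
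Thus $\tau_0=1/\eta$ and $\tau_B=\eta$. Run the stages in the order $I_0,\dots,I_{B-1}$, and define
$$\Lambda_l=\min\{\tau_0,\ \eta+A_l+\dots+A_{B-1}\},\qquad0\le l\le B .$$

*Step 1: the collected gain.* For $l\le q<B$, apply Lemma 6 with $\mathcal P=\{l,\dots,q\}$ and $\xi=2^{16}/\tau_q$. Markov's inequality gives
$$\mathbb P(\Lambda_l<2^{-16}\tau_q)\le e\cdot32^{-(q-l+1)} .$$
Also $\Lambda_l\ge\tau_B$. Decomposing according to the least $q\ge l$ with $\Lambda_l\ge2^{-16}\tau_q$, we obtain
$$\mathbb E\,\Lambda_l^{-1}\le\sum_{q=l}^Be\cdot32^{-(q-l)}\frac{2^{16}}{\tau_q}\le\frac{2^{18}}{\tau_l}. \tag{7}$$

*Step 2: the potentials.* Fix the labels and let $S_l=\{j:\omega_j\ge l\}$. Every agent of $S_l$ has influence at most $\eta_l$. Put $\Psi_l=F^{S_l}$, with $\Psi_l=\Psi_{l-1}$ if $S_l$ is empty. Note that $\Psi_0=F$. Define
$$U_j^l(s,\lambda)=\mathbb E_\pi M^{\Psi_l}(x_j(s),\lambda)-F^* .$$
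For $\lambda\ge\eta$ we claim that
$$\mathcal DU_j^l\le\frac{9\eta_l\alpha_j}{\lambda}\ \text{ on }I_l,\qquad
U_j^l\le U_j^{l-1}+4\eta_{l-1}\ \ (l\ge1),\qquad U^l_j\le\frac2\lambda . \tag{8}$$

For the first inequality, only agents of $S_l$ have nonzero gain on $I_l$. For these agents, Lemma 3 applies both to $x_j$ and to $\hat x_j$, because $\Psi_l$ is invariant under exchanges within $S_l$. Hence $\mathbb E_\pi\Delta_j\le8\eta_l$, and Lemma 4 applies.

For the second, insert the minimizer for $\Psi_{l-1}$ into the envelope of $\Psi_l$, and use Lemma 3 with $S=S_{l-1}\supset S_l$. For the third, insert $x^*$, noting that $\mathbb E_\pi\Psi_l(x^*)=F^*$ and $|x_j-x^*|\le2$.

*Step 3: following the walk.* Start at $(i,t_1)$ with $\lambda=\eta$. Apply Lemma 1 stage by stage, and stop when $\lambda_s=\tau_0$ or $s=t_0$. The integral of $\alpha_{Y_s}/\lambda_s$ over the traversed part of $I_l$ is $\ln(\Lambda_l/\Lambda_{l+1})$. Use the three parts of (8) within stages, between stages and at the stopping time, respectively. We get
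$$U_i^{B-1}(t_1,\eta)\le\mathbb E_{i,t_1}\Big[\frac2{\Lambda_0}+9\sum_{l<B}\eta_l\ln\frac{\Lambda_l}{\Lambda_{l+1}}\Big]+8\eta .$$
Now average over the labels. By Jensen's inequality and (7),
$$\mathbb E\ln(\Lambda_l/\Lambda_{l+1})\le\ln\big(\tau_0\,\mathbb E\Lambda_{l+1}^{-1}\big)\le\ln(2^{18}8^{l+1}).$$
Since $\sum_l2^{-l}(l+1)<\infty$, the average of $U_i^{B-1}(t_1,\eta)$ is at most $C\eta$.

Lemma 3 with $S=\mathcal V$ gives $\mathbb EF(P_Xx_i)\le\mathbb E\Psi_{B-1}(P_Xx_i)+4\eta$. Lemma 2 gives $|x_i|_X\le\eta$. Together with (3), these yield
$$\mathbb E\operatorname{err}(x_i(t_1))\le CK^{-1/2}.$$
The least $B\ge5$ that makes the right side at most $\varepsilon$ has $K\le C\varepsilon^{-2}$. □

**Proof of the upper bound in Theorem 2.** Take $K=2^{16}4^B/\mu$ and $\eta_l=4^{l-B}$. Run the stages in the order $I_{B-1},\dots,I_0$. Lemma 6 with $\xi=\mu$ gives
$$\mathbb Ee^{-\mu(A_0+\dots+A_{l-1})}\le32^{-l},\qquad0\le l\le B. \tag{9}$$

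Each agent is idle with probability at least $1/2$. By Chebyshev's inequality, fewer than $n/4$ agents are idle with probability at most $4/n$. That event contributes at most $16/n$ to the mean square error. Fix labels outside it.

Let $S_l$ consist of the idle agents and those with label at most $l$. Their influences are at most $\eta_l$. Let $z_l$ minimize $F^{S_l}$ over $X$.

We first compare $z_l$ with $x^*$. Choose $g_k\in\partial\phi_k(x^*)$ whose mean $\bar g$ satisfies $\langle\bar g,z-x^*\rangle\ge0$ on $X$. Let $g^{S_l}$ be their mean over the costs placed in $S_l$. Then
$$0\ge F^{S_l}(z_l)-F^{S_l}(x^*)\ge\langle g^{S_l}-\bar g,z_l-x^*\rangle+\tfrac\mu2|z_l-x^*|^2 .$$
Sampling without replacement gives $\mathbb E_\pi|g^{S_l}-\bar g|^2\le1/|S_l|$. Hence
$$\mathbb E_\pi|z_l-x^*|^2\le\frac{16}{\mu^2n}\le\frac{16}{\mu^2K}\le\frac{\eta_l}{6\mu}. \tag{10}$$

On $I_l=[s_0,s_1]$, put $V_j=\mathbb E_\pi|x_j-z_l|^2$ and $\rho_j=|x_j|_X$. By (2) and strong convexity,
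$$\dot V_j+[LV]_j\le-2\,\mathbb E_\pi\big[\rho_j^2+\alpha_j\big(f_j(x_j)-f_j(z_l)\big)\big]-\mu\alpha_jV_j .$$
If $\alpha_j\ne0$, apply Lemma 3 to $x_j$ and to $z_l$, and use $F^{S_l}(x_j)-F^{S_l}(z_l)\ge-\rho_j$. Since $-2\rho_j^2+2\alpha_j\rho_j\le\alpha_j^2/2$, the right side is at most $\alpha_j(17\eta_l-\mu V_j)$. This also holds if $\alpha_j=0$. Lemma 1 for $e^{-\mu\lambda}(V_j-17\eta_l/\mu)$ now gives
$$V_j(s_1)\le\mathbb E_{j,s_1}\big[e^{-\mu A_l}V_{Y_{s_0}}(s_0)\big]+17\eta_l/\mu .$$
By (10) and $|a+b|^2\le2|a|^2+2|b|^2$, the quantity $Q_j=\mathbb E_\pi|x_j-x^*|^2$ satisfies
$$Q_j(s_1)\le4\,\mathbb E_{j,s_1}\big[e^{-\mu A_l}Q_{Y_{s_0}}(s_0)\big]+35\eta_l/\mu .$$

Iterate over the stages, use $Q_j(t_0)\le1$, and average over the labels. All terms are nonnegative, so (9) gives
$$\mathbb E|x_i(t_1)-x^*|^2\le\frac{35}\mu\sum_{l<B}8^{-l}\eta_l+8^{-B}+\frac{16}n\le\frac{C}{\mu^2K}.$$
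The least $B\ge1$ that makes the right side at most $\varepsilon^2$ has $K\le C(\mu\varepsilon)^{-2}$. □

### 4.4. Lower bounds

In the following instance, each agent can satisfy its own cost through a private coordinate. It then stops pushing in the direction that helps everyone. Progress is therefore limited by the number of distinct agents met, however large the gains are.

Let $k\ge2$ be an integer with $80k\le n$, and put $K=8k$. Let $0<R\le1/4$ and $0\le\nu\le1/5$. Use coordinates
$$x=R\big(v,\ y_1/\sqrt K,\dots,y_{10K}/\sqrt K\big)\in\mathbb R^{10K+1}.$$
Let $X$ be the ball of radius $1/2$ about the origin, and start all agents at the origin. The cost of *type* $q$ is
$$\vartheta\,(1-v-y_q)_++\frac\nu2|x|^2,\qquad\vartheta=\frac R{4\sqrt K}.$$
Each of its two terms is $\frac12$-Lipschitz on $X^+$. Divide the $n$ costs as evenly as possible among the $10K$ types. Every type then has frequency $p_q\le1/(5K)$.

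**Lemma 7.** *For every placement and all bounded measurable nonnegative gains, the states remain in $X$ and satisfy $y_{iq}\ge0$ and $\sum_qy_{iq}=Kv_i$. Moreover,*
$$v_i(t_0+T)\le\tfrac18+\mathbb P_{i,t_0+T}(N\ge k).$$

**Proof.** Let $q(j)$ be the type at node $j$. While all states lie in $X$, (4) reads
$$\dot v_j+[Lv]_j=\frac{b_j}K-\nu\alpha_jv_j,\qquad
\dot y_{jq}+[Ly_{\cdot q}]_j=b_j\mathbf 1\{q(j)=q\}-\nu\alpha_jy_{jq}.$$
Here $b_j\ge0$, and $b_j=0$ whenever $v_j+y_{jq(j)}>1$. Positivity and uniqueness for these linear equations give $v_j,y_{jq}\ge0$ and $\sum_qy_{jq}=Kv_j$. Applying (1) to $(v_j-1)_+$ and to $(y_{jq}-1)_+$ gives $v_j,y_{jq}\le1$. Thus $|x_j|^2\le2R^2<1/4$, and the boundary of $X$ is never reached.

Let $\sigma$ be the time at which the walk from $(i,t_0+T)$ reaches its $k$th distinct node, with $\sigma=t_0$ if it does not. Let $\mathcal Q$ be the set of types met up to and including $\sigma$, so that $|\mathcal Q|\le k$.

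Away from nodes of type $q$, we have $\dot y_{jq}+[Ly_{\cdot q}]_j\le0$. Apply Lemma 1, stopping at $\sigma$ or on meeting type $q$. This gives
$$y_{iq}(t_0+T)\le\mathbb E\big[\mathbf 1\{q\in\mathcal Q\}+y_{Y_\sigma q}(\sigma)\big].$$
Summing over $q$ yields $Kv_i(t_0+T)\le k+K\,\mathbb Ev_{Y_\sigma}(\sigma)$. The variable $v_{Y_\sigma}(\sigma)$ is at most one, and it vanishes when $N<k$. □

**Proof of the lower bounds in Theorems 1 and 2.** If $T<H(k)$, some $i$ and $t_0$ satisfy $\mathbb P_{i,t_0+T}(N\ge k)<1/2$. By Lemma 7, $v_i\le5/8$ at time $t_0+T$. The affine function
$$\psi(x)=\vartheta\Big(1-v-\sum_qp_qy_q\Big)$$
lies below $F$. Since $p_q\le1/(5K)$,
$$\psi(x_i)\ge\vartheta\big(1-\tfrac65v_i\big)\ge\vartheta/4,\qquad|\nabla\psi|\le\sqrt{6/5}\;\vartheta/R. \tag{11}$$

Set $c=2^{-20}$. If the argument of $H$ in the claimed bound is at most one, there is nothing to prove. Otherwise let $k$ be its ceiling, which is less than twice the argument. The assumed ranges of $\varepsilon$ ensure $80k\le n$.

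For Theorem 1, take $\nu=0$ and $R=1/4$. Then $F^*=0$, and (11) gives $\operatorname{err}(x_i)\ge1/(64\sqrt K)>\varepsilon$.

For Theorem 2, take $\nu=\mu$ and $R=1/(20\mu\sqrt K)$. The condition $\varepsilon\le1/100$ ensures $R\le1/4$. Evaluating $F$ at $v=1$, $y=0$ gives $\psi(x^*)\le F^*\le\mu R^2/2=\vartheta/10$. By (11),
$$|x_i-x^*|\ge R/8=\frac1{160\mu\sqrt K}>\varepsilon .$$

Both estimates hold for each placement and each realization of the gains. They therefore cover random schedules, and also feedback gains. □

### 4.5. Uniformly jointly connected networks

The next lemma follows the method of Nash (1958). See Saloff-Coste and Zúñiga (2011) for time-varying chains.

**Lemma 8.** *Under Assumption 1, $\Phi_{ij}(t,s)\le1/n+C_0(1+t-s)^{-1/2}$.*

**Proof.** Let $w_i(t)=\Phi_{ij}(t,s)-1/n$. As $\Phi$ is doubly stochastic, $w$ has sum zero, and its positive and negative parts each have mass at most one.

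On a window $[r,r+T_0]$, put $W=\int w'Lw\,dt$. Then $|w|^2$ decreases by $2W$ over the window. Since $\|L\|\le2$, we have $|w(t)-w(r)|^2\le2T_0W$ there. Let $\mathcal E$ be the sum of $(w_i(r)-w_k(r))^2$ over the edges of the connected graph in Assumption 1. Then
$$a_0\mathcal E\le\int_r^{r+T_0}w(r)'L(t)w(r)\,dt\le(2+8T_0^2)W .$$

Let $b=\max_i|w_i(r)|>0$. After a change of sign, some node has value $b$. At most $2/b$ nodes have value above $b/2$, and some node has nonpositive value. A path of at most $2/b$ edges therefore drops by at least $b/2$. By the Cauchy–Schwarz inequality and $|w(r)|^2\le2b$,
$$\mathcal E\ge b^3/8\ge|w(r)|^6/64 .$$
Thus, unless $w$ vanishes, $|w|^{-4}$ increases by at least $1/C_0$ in each window. Hence $|w(t)|^2\le C_0(1+t-s)^{-1/2}$.

Reversing time gives the same bound for the rows of $\Phi$. With $r=(s+t)/2$, apply the Cauchy–Schwarz inequality to
$$\Phi_{ij}(t,s)-\tfrac1n=\sum_k\big(\Phi_{ik}(t,r)-\tfrac1n\big)\big(\Phi_{kj}(r,s)-\tfrac1n\big).\qquad\square$$

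**Proof of Corollary 1.** For any network, put $g(T)=\int_0^T\sup_{j,s}\Phi_{jj}(s+u,s)\,du$. Let $o_j$ be the time that the walk spends at $j$ in a window of length $T$. Then $T^2\le N\sum_jo_j^2$ and $\mathbb E\sum_jo_j^2\le2Tg(T)$. Markov's inequality gives
$$\mathbb P\big(N\ge T/(4g(T))\big)\ge1/2. \tag{12}$$
By Lemma 8, $g(T)\le T/n+C_0\sqrt T$. Hence $H(k)\le C_0k^2$ for $k\le n/8$. Sum over dyadic scales and apply Theorems 1 and 2. □

**Proof of Theorem 3.** Write $\alpha$ for the common gain. Fix $t\ge2$, take $\Psi=F$, and put $\lambda_s=t^{-1/4}+\int_s^t\alpha$. Since $|\dot\alpha|\le\alpha$, we have $\lambda_s\ge\alpha(s)$. Also,
$$\lambda_s\ge t^{1/4}/C\quad(s\le t/2),\qquad\int_0^t\frac{\alpha(s)}{\lambda_s}\,ds\le C\ln t. \tag{13}$$
Lemma 2 gives $|x_j(s)|_X\le C\alpha(s)$.

By Lemma 8, every influence at time $s\le t$ is at most
$$\gamma(s)=C_0\big((1+s)^{-1/4}+t^{1/4}/n\big).$$
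Lemmas 1, 3 and 4, with $S=\mathcal V$, give
$$\mathbb EM^F(x_i(t),\lambda_t)-F^*\le\frac2{\lambda_0}+\int_0^t\frac{\alpha(s)}{\lambda_s}\Big(\frac{\alpha(s)}2+8\gamma(s)\Big)ds .$$
Split the integral at $t/2$, and use (13) and $\alpha(s)(1+s)^{-1/4}=(1+s)^{-1}$. The right side is at most $C_0(t^{-1/4}+t^{1/4}/n)\ln t$. With (3), this proves the bound with the first term of the minimum.

For the second term, let $d(s)=\max_{j,k}|x_j(s)-x_k(s)|\le3$. By Lemma 8, for a suitable $h=C_0n^2$, any two rows of $\Phi(s+h,s)$ are within total variation distance $1/2$. The last two terms of (4) have norm at most $C\alpha$. Hence
$$d(s+h)\le d(s)/2+Ch\alpha(s).$$
Iterating $\lfloor t/(4h)\rfloor$ times shows that, for $s\in[t/2,t]$,
$$d(s)\le3\cdot2^{-\lfloor t/(4h)\rfloor}+Ch\alpha(t/4)\le C_0n^2t^{-3/4}.$$

Now average Lemma 4 over $j$. The Laplacian terms cancel by symmetry. Since $\sum_j(F-f_j)\equiv0$ and each $F-f_j$ is 2-Lipschitz, $\frac1n\sum_j\Delta_j\le4d$. Integration over $[t/2,t]$ and (13) give
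$$\frac1n\sum_jM^F(x_j(t),\lambda_t)-F^*\le Ct^{-1/4}+C_0n^2t^{-3/4}\ln t .$$
Inequality (3) and $|F(P_Xx_i)-F(P_Xx_j)|\le d$ transfer this bound to each agent.

Finally, $\min\{a,b\}\le a^{2/3}b^{1/3}$ gives the exponent $-1/12$. □

**Remark 2.** In the rendezvous problem that motivates Qiu et al. (2016), each cost is the distance to the agent's own starting point. Theorem 3 remains true when starting points in $X$ are permuted together with the costs. An exchange then adds at most $\Phi_{ij}(s,0)+\Phi_{ik}(s,0)$ to $d_i(s)$ in Lemma 3, and by Lemma 8 this is absorbed in $\gamma(s)$.

## 5. Examples

**Example 1 (rings and tori).** Consider the $d$-dimensional torus with equal sides, $n$ nodes and edge weights $1/(2d)$. Fourier expansion gives the standard estimate $\Phi_{jj}(s+u,s)\asymp(1+u)^{-d/2}+1/n$, where $\asymp$ hides constants that depend on $d$.

A node that is visited within time $T$ is occupied for an expected time of at least $g(T)$ within time $2T$. Hence $\mathbb EN\le2T/g(T)$. Together with (12), this places $H(k)$ between the times at which $T/g(T)$ equals $k/4$ and $4k$. So $H(k)\asymp k^2$, $k\ln k$ and $k$ for $d=1$, $d=2$ and $d\ge3$, provided $k$ and $n/k$ are large enough.

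On the directed ring with unit weights, $N$ is the smaller of $n$ and one plus a Poisson variable of mean $T$. Thus $H(k)\asymp k$. For $\varepsilon$ small enough and $n\varepsilon^2$ large enough, Theorem 1 gives the following orders.

| Network | $\mathcal T(\varepsilon)$ |
|---|---|
| Undirected ring | $\Theta(\varepsilon^{-4})$ |
| Two-dimensional torus | $\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$ |
| Torus of dimension $d\ge3$ | $\Theta(\varepsilon^{-2})$ |
| Directed ring | $\Theta(\varepsilon^{-2})$ |

The first row shows that Corollary 1 is sharp. It also shows that no choice of gains improves the exponent $1/4$ in Theorem 3. The last row shows that a ring becomes faster when each link is used in one direction only.

**Example 2 (adversarial placement).** Take the undirected ring with $X=[0,1]$, zero initial states and gains in $[0,1]$. Place the cost $x$ on an arc of $n/3$ nodes and the cost $-x$ elsewhere, so that $x^*=1$. On the arc, $u_j=(x_j)_+$ satisfies $\dot u_j+[Lu]_j\le0$. By Lemmas 1 and 2, the state of the middle agent is at most twice the probability that its walk has left the arc. Even a fixed small accuracy therefore needs time at least of order $n^2$. Some assumption on the placement is thus necessary for bounds independent of $n$.

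## 6. Conclusion

With randomly placed costs and accuracies above the scale $n^{-1/2}$, the best convergence time of protocol (4) is the time for a random walk to meet about $\varepsilon^{-2}$ distinct agents. This holds on every directed time-varying network with normalized weights, up to universal constants and the gap between $H$ and $\bar H$. That gap is at most logarithmic, and it is a constant factor on rings and tori. The sharp time at finer accuracies and the behavior of explicit discretizations remain open. The lower bounds concern protocol (4), and do not apply to protocols with momentum or gradient tracking.

## References

Barnes, G., & Feige, U. (1996). Short random walks on graphs. *SIAM Journal on Discrete Mathematics*, 9, 19–28.

Bassily, R., Feldman, V., Guzmán, C., & Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. In *NeurIPS*.

Bauschke, H. H., & Combettes, P. L. (2017). *Convex analysis and monotone operator theory in Hilbert spaces* (2nd ed.). Springer.

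Bousquet, O., & Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2, 499–526.

Davis, D., & Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29, 207–239.

Duchi, J. C., Agarwal, A., & Wainwright, M. J. (2012). Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57, 592–606.

Dvoretzky, A., & Erdős, P. (1951). Some problems on random walk in space. In *Proceedings of the Second Berkeley Symposium*.

Feldman, V., Koren, T., & Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. In *STOC*.

Filippov, A. F. (1988). *Differential equations with discontinuous righthand sides*. Kluwer.

Hardt, M., Recht, B., & Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*.

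Jain, P., Nagaraj, D., & Netrapalli, P. (2019). Making the last iterate of SGD information theoretically optimal. In *COLT*.

Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80, 931–954.

Nedić, A., Olshevsky, A., & Rabbat, M. G. (2018). Network topology and communication-computation tradeoffs in decentralized optimization. *Proceedings of the IEEE*, 106, 953–976.

Nedić, A., Ozdaglar, A., & Parrilo, P. A. (2010). Constrained consensus and optimization in multi-agent networks. *IEEE Transactions on Automatic Control*, 55, 922–938.

Neglia, G., Xu, C., Towsley, D., & Calbi, G. (2020). Decentralized gradient methods: Does topology matter? arXiv:2002.12688.

Olshevsky, A. (2022). Asymptotic network independence and step-size for a distributed subgradient method. *Journal of Machine Learning Research*, 23. arXiv:2003.06739.

Qiu, Z., Liu, S., & Xie, L. (2016). Distributed constrained optimal consensus of multi-agent systems. *Automatica*, 68, 209–215.

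Richards, D., & Rebeschini, P. (2020). Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *Journal of Machine Learning Research*, 21. arXiv:1809.06958.

Saloff-Coste, L., & Zúñiga, J. (2011). Merging for inhomogeneous finite Markov chains, part II: Nash and log-Sobolev inequalities. *Annals of Probability*, 39, 1161–1203.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., & Massoulié, L. (2018). Optimal algorithms for non-smooth distributed optimization in networks. In *NeurIPS*.

Shalev-Shwartz, S., Shamir, O., Srebro, N., & Sridharan, K. (2010). Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2635–2670.

Vogels, T., Hendrikx, H., & Jaggi, M. (2023). Beyond spectral gap (extended): The role of the topology in decentralized learning. arXiv:2301.02151.
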